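# A short convergence proof for feature splitting parallel algorithms for Dantzig selectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dantzig selector chooses variables in regression problems with many more features than samples. Wu et al. (2025) compute it by parallel proximal point algorithms. They prove that the iterates converge to a saddle point, and that the squared step length after $T$ iterations is at most $1/(T+1)$ times the squared initial distance. This paper gives a simpler proof with the same hypotheses, norm and constant. The usual proofs first convert the algorithm into a variational inequality or a monotone inclusion. We omit this conversion and work with the update formulas, using the fact that soft thresholding and clipping have slopes between 0 and 1. The classical Fejér argument then finishes the proof. A separate rescaling argument gives geometric convergence without invoking an error bound.

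## 1 Introduction

Many regression data sets have far more features than observations, and only a few of the features matter. For a design matrix $X\in\mathbb R^{n\times p}$, a response $y\in\mathbb R^n$ and $\lambda\ge0$, the Dantzig selector (DS) of Candès and Tao (2007) solves

$$
\min_{\beta\in\mathbb R^p}\ \|\beta\|_1\quad\text{s.t.}\quad \|X^\top(X\beta-y)/n\|_\infty\le\lambda. \tag{1}
$$

Lu et al. (2012) solved (1) by an alternating direction method, which Wang and Yuan (2012) linearized. Prater et al. (2015) described the solutions by fixed-point equations involving soft thresholding. Wen et al. (2024) split the features into blocks to be processed in parallel. Wu et al. (2025) then proposed three proximal point algorithms (PPAs) whose number of variables does not grow with the number of blocks. Their main result is a convergence theorem with a rate, stated as Theorem 2 and extended in Theorem 3 and Corollary 3.1.

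These PPAs are primal-dual iterations of the type studied by Chambolle and Pock (2011). He and Yuan (2012) interpreted such iterations as proximal point methods in a suitable norm, and Lu and Yang (2022) gave a concise account in terms of monotone inclusions. The resulting inequality is called firm nonexpansiveness; see also Applegate et al. (2021, Proposition 2). For the proximal point method, the constant $1/(T+1)$ goes back to Brézis and Lions (1978, Proposition 8).

This paper proves the theorem of Wu et al. directly from the formulas that the algorithms execute. The approach has three advantages.

1. It needs no subdifferentials, variational inequalities, monotone operators or optimality conditions for subproblems. The key inequality comes from one inner product.
2. One calculation covers all three algorithms and their weighted versions, and it quotes no result other than the Bolzano–Weierstrass theorem.
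3. A short additional argument shows that the distance to the limit decreases geometrically.

The key inequality is known, as is the passage from it to convergence. The simplification lies in how the inequality is reached.

Section 2 recalls the algorithms and the earlier proofs. Section 3 states the results, and Section 4 concludes. Complete proofs are in the appendices.

**Notations:** For a symmetric matrix $H$, we write $\operatorname{eigen}(H)$ for its largest eigenvalue and put $\|g\|_H^2=g^\top Hg$. A tuple of vectors is read as one column. For $c\ge0$, let $\operatorname{clip}_c(a)=\min\{\max\{a,-c\},c\}$. Soft thresholding at level $c$ is then $a\mapsto a-\operatorname{clip}_c(a)$.

## 2 Review of Related Algorithms and Proofs

### 2.1 PPA and parallel PPA for DS

Put $A=X^\top X$, $b=X^\top y$, $G=(A,\,-I_p)$ and $x=(\beta,z)\in\mathbb R^{2p}$. Given $w_j,r_j\ge0$, consider

$$
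\min_{x}\ \sum_{j=1}^p w_j|\beta_j|\quad\text{s.t.}\quad Gx=b,\quad |z_j|\le r_j\ \ (1\le j\le p). \tag{2}
$$

Problem (1) is the case $w_j=1$, $r_j=n\lambda$. The Lagrangian is

$$
L(x;u)=\sum_{j=1}^p w_j|\beta_j|-u^\top(A\beta-z-b),\qquad |z_j|\le r_j .
$$

A point $g=(x,u)$ is a saddle point if $x$ minimizes $L(\cdot\,;u)$ and $u$ maximizes $L(x;\cdot)$. Let $\Omega^*$ be the set of saddle points.

Split the columns of $A$ into blocks $A_1,\dots,A_m$ of widths $p_1,\dots,p_m$, and split $\beta$ accordingly into $\beta_{1\cdot},\dots,\beta_{m\cdot}$. Choose $\mu>0$ and $\eta_i>\operatorname{eigen}(\mu A_i^\top A_i)$, and set

$$
D=\operatorname{diag}(\eta_1I_{p_1},\dots,\eta_mI_{p_m},\mu I_p),\qquad
\sigma=\frac{\mu}{m+1},\qquad
H=\begin{pmatrix}D&G^\top\\ G&\sigma^{-1}I_p\end{pmatrix}.
$$

One iteration sends $g=(x,u)$ to $P(g)=g^+=(x^+,u^+)$, where

$$
\begin{aligned}
s&=x+D^{-1}G^\top u,\\
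\beta_j^+&=s_j-\operatorname{clip}_{w_j/D_{jj}}(s_j),\qquad z_j^+=\operatorname{clip}_{r_j}(s_{p+j})\qquad(1\le j\le p),\\
u^+&=u-\sigma(2Gx^+-Gx-b).
\end{aligned} \tag{3}
$$

The algorithms of Wu et al. (2025) are the following cases of (3).

- Their Algorithm 1 is the case $m=1$, and $H$ is their matrix $H$.
- Their Algorithm 2 evaluates those same formulas in $K$ groups of coordinates, so it is also the case $m=1$. This is the partition insensitivity in their Theorem 1.
- Their Algorithm 3 is the case $m=K$, and $H$ is their matrix $H_K$.

### 2.2 Existing convergence proofs

The proof of Wu et al. uses two lemmas, a variational inequality characterization, five propositions and a corollary. The shortest earlier proof known to us is the argument of He and Yuan (2012), written with inclusions as in Lu and Yang (2022). It has four steps.

- (a) Write the subdifferential optimality condition of each proximal subproblem.
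- (b) Introduce the set-valued operator $\mathcal F=(\partial_xL,-\partial_uL)$ and rearrange those conditions into $H(g-g^+)\in\mathcal F(g^+)$.
- (c) Use the monotonicity of $\mathcal F$, which follows from convexity and the skew symmetry of the coupling, to obtain firm nonexpansiveness.
- (d) Sum the resulting inequalities and take a cluster point.

Lemma 1 below replaces (a)–(c), and saddle points are recognized by a scalar sign check. We keep (d), the classical Fejér argument (Bauschke and Combettes 2017, Chapter 5), and write it out in full.

Two related ideas deserve credit. Li et al. (2015) analyze primal-dual schemes through fixed-point equations for proximity operators. Latafat and Patrinos (2017) use block triangular preconditioners, and a matrix of that kind underlies our calculation.

## 3 Convergence of Proximal Point Algorithms for DS

### 3.1 Nonparallel and parallel versions

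The proof rests on reading the first and last lines of (3) as a formula for $Hg$:

$$
Hg=\begin{pmatrix}Ds\\ 2Gx^++\sigma^{-1}u^+-b\end{pmatrix}. \tag{4}
$$

If $s$ were replaced by $x^+$ and $b$ were dropped, the inner product of the right side with $g^+$ would be exactly $\|g^+\|_H^2$. When we subtract two copies of (4), $b$ does drop out, and replacing $s$ by $x^+$ can only decrease the inner product. This gives the one inequality needed for the following theorem, which is proved in Appendix A.

**Theorem 1** (Wu et al. 2025, Theorems 2 and 3). *The matrix $H$ is positive definite. Suppose that $\Omega^*\neq\emptyset$, take any $g^0\in\mathbb R^{3p}$, and let $g^{t+1}=P(g^t)$.*

1. *(Global convergence). The sequence $g^t$ converges to a point $g^\infty\in\Omega^*$.*
2. *(Convergence rate). For every $g^*\in\Omega^*$ and every integer $T\ge0$,*

$$
\|g^T-g^{T+1}\|_H^2\le\frac{1}{T+1}\,\|g^0-g^*\|_H^2. \tag{5}
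$$

**Remark 1.** The hypothesis on $\Omega^*$ always holds. The normal equations $A\beta=b$ are solvable, so (2) is feasible with $z=0$, and its objective is nonnegative. Linear programming duality therefore supplies a saddle point. The proof does not use this remark.

### 3.2 Improved rate

Wu et al. call (5) a linear convergence rate. That term more commonly means geometric decay, which also holds.

**Theorem 2** (Geometric convergence). *In the setting of Theorem 1, there is $\rho\in(0,1)$, depending on the problem, the parameters and $g^0$, such that*

$$
\|g^{t+1}-g^\infty\|_H\le\rho\,\|g^t-g^\infty\|_H\qquad\text{for all }t\ge0 .
$$

Geometric convergence of primal-dual iterations on linear programs is known. It is usually derived from the error bound of Hoffman (1952), as in Lu and Yang (2022). Lu and Yang (2023) refine the rate by using the homogeneous structure near the limit.

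The proof in Appendix B uses only this homogeneity, Lemma 1 and compactness. Unlike those works, it gives no estimate of $\rho$. Yang and Yuan (2026) use homogeneity and compactness for a similar purpose in their study of Barzilai–Borwein methods.

### 3.3 Nonconvex extension

For the SCAD and MCP penalties, Algorithm 4 of Wu et al. solves a sequence of weighted problems. Let $\pi_j\ge0$ be the derivative of the penalty at the absolute value of the $j$-th current coefficient. The inner loop is then (3) with $w_j=\pi_j/\lambda$ and $r_j=n\pi_j$. Since (2) allows all nonnegative weights, their Corollary 3.1 is already contained in Theorem 1.

## 4 Conclusion and further research

The convergence theorem for these algorithms follows from identity (4), the slopes of two scalar functions, and the Fejér argument. Because the two functions are piecewise affine, the convergence is also geometric.

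We have kept the constant of the original theorem. Gu and Yang (2020) improved it for the proximal point method by the optimal factor $(1+1/T)^{-T}$, and Yoon et al. (2026, Section 5.3) give a Lyapunov analysis of that bound. A question for further work is how to estimate $\rho$ from statistical properties of $X$ and the choice of blocks.

## Appendix A Proof of Theorem 1

### A.1 Preliminary

**The matrix $H$ is positive definite.** Completing squares gives

$$
g^\top Hg=\sum_{i=1}^m\Big(\eta_i\|\beta_{i\cdot}\|_2^2-\mu\|A_i\beta_{i\cdot}\|_2^2\Big)
+\mu\sum_{i=1}^m\Big\|A_i\beta_{i\cdot}+\frac u\mu\Big\|_2^2+\mu\Big\|z-\frac u\mu\Big\|_2^2 .
$$

Every term is nonnegative. If all of them vanish, then $\beta=0$ by the choice of the $\eta_i$, hence $u=0$, and hence $z=0$.

**The fixed points of $P$ are the saddle points.** Put $v=A^\top u$. Up to a constant, $L(\cdot\,;u)$ is the sum of the scalar terms $w_j|\beta_j|-v_j\beta_j$ and $u_jz_j$. So $x$ minimizes it exactly when, for every $j$,

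$$
|v_j|\le w_j,\quad v_j\beta_j=w_j|\beta_j|,\qquad |z_j|\le r_j,\quad -z_ju_j=r_j|u_j| .
$$

Checking the cases $h>0$, $h=0$ and $h<0$ shows that

$$
|a|\le c\ \text{ and }\ ah=c|h|\quad\Longleftrightarrow\quad a=\operatorname{clip}_c(a+h).
$$

Take $(a,h,c)=(v_j/D_{jj},\,\beta_j,\,w_j/D_{jj})$ and $(a,h,c)=(z_j,\,-u_j/\mu,\,r_j)$. It follows that $x$ minimizes $L(\cdot\,;u)$ exactly when $x^+=x$. In that case $u^+=u$ is equivalent to $Gx=b$, which says that $u$ maximizes $L(x;\cdot)$.

### A.2 Proof

**Lemma 1.** *Apply (3) to any two points, and let $\Delta$ denote the difference of corresponding quantities. Then*

$$
\|\Delta g^+\|_H^2+\|\Delta g-\Delta g^+\|_H^2\le\|\Delta g\|_H^2. \tag{6}
$$

*Proof.* Clipping and soft thresholding are continuous and piecewise affine with slopes 0 or 1. Each coordinate of $\Delta x^+$ therefore lies between 0 and the same coordinate of $\Delta s$. Since $D$ is diagonal and positive, (4) gives

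$$
\begin{aligned}
(\Delta g^+)^\top H\Delta g
&=(\Delta x^+)^\top D\,\Delta s+2(\Delta u^+)^\top G\Delta x^++\sigma^{-1}\|\Delta u^+\|_2^2\\
&\ge(\Delta x^+)^\top D\,\Delta x^++2(\Delta u^+)^\top G\Delta x^++\sigma^{-1}\|\Delta u^+\|_2^2
=\|\Delta g^+\|_H^2 .
\end{aligned}
$$

Expanding the second square in (6) shows that this is the claim. ∎

**Convergence rate.** Put $\delta_t=\|g^t-g^{t+1}\|_H$. Lemma 1 for the pair $g^t,g^{t+1}$ gives $\delta_{t+1}\le\delta_t$. For the pair $g^t,g^*$, where $g^*\in\Omega^*$ is a fixed point, it gives

$$
\delta_t^2\le\|g^t-g^*\|_H^2-\|g^{t+1}-g^*\|_H^2. \tag{7}
$$

Hence $(T+1)\delta_T^2\le\sum_{t=0}^T\delta_t^2\le\|g^0-g^*\|_H^2$, which is (5).

**Global convergence.** By (7) the sequence is bounded, so it has a cluster point $g^\infty$. Since $P$ is continuous and $\delta_t\to0$, this point is fixed, and so lies in $\Omega^*$. By (7) with $g^*=g^\infty$, the distance $\|g^t-g^\infty\|_H$ is nonincreasing. It tends to 0 along a subsequence, and therefore tends to 0. ∎

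## Appendix B Proof of Theorem 2

Put $e^t=g^t-g^\infty$ and $Q(e)=P(g^\infty+e)-g^\infty$, so that $e^{t+1}=Q(e^t)$ and $Q(0)=0$. A clipping function is affine on a short interval on each side of any point, and the other operations in (3) are affine. Hence there is $\varepsilon>0$ such that

$$
Q(\alpha e)=\alpha Q(e)\qquad\text{whenever }\|e\|_H\le\varepsilon\text{ and }0\le\alpha\le1. \tag{8}
$$

Indices with $e^t=0$ satisfy the claim for every $\rho$. If $e^t\ne0$, then $\delta_t>0$, since otherwise the sequence would stay at $g^t\neq g^\infty$. By (7), the ratio $\|e^{t+1}\|_H/\|e^t\|_H$ is then less than 1.

Suppose that the theorem fails. These ratios then tend to 1 along a subsequence, on which (7) gives $\delta_t/\|e^t\|_H\to0$. Set $\alpha_t=\|e^t\|_H/\varepsilon$ and $h^t=e^t/\alpha_t$. Passing to a further subsequence, we may assume that $\alpha_t\le1$ and $h^t\to h$, where $\|h\|_H=\varepsilon$. By (8),

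$$
\|h^t-Q(h^t)\|_H=\delta_t/\alpha_t\to0 .
$$

Thus $Q(h)=h$, and (8) shows that every $\alpha_th$ is also fixed by $Q$. By Lemma 1, the distance from the iterates to a fixed point never increases. Therefore

$$
\alpha_t\varepsilon=\lim_{k\to\infty}\|e^k-\alpha_th\|_H\le\|e^t-\alpha_th\|_H=\alpha_t\|h^t-h\|_H .
$$

This contradicts $h^t\to h$. ∎
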